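# Colonel Blotto with Battlefield Games: When Pure Allocations Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-sided two-level Colonel Blotto games, in which one player allocates soldiers and every battlefield then hosts a zero-sum matrix game. Afiouni, Černý, Ling, and Kroer (2025) state that, under the min aggregator, continuous utilities guarantee an equilibrium with a pure allocation. We show that this fails even for affine utilities, and we replace it with an exact characterization. For battlefield utilities that are nondecreasing and upper semicontinuous in the allocation, we determine all continuous nondecreasing aggregators that guarantee such an equilibrium. The class is the same for continuous and discrete soldiers. It contains the min, every order statistic and every weighted median, and its symmetric members are exactly the generalized medians. Under the sum aggregator, with such utilities in $[0,1]$, the worst-case duality gap on $n\ge18$ battlefields is exactly $n/e$. We also show that, for all continuous utilities, a lottery over finitely many allocations restores existence when the aggregator is quasiconcave.

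## 1 Introduction

In a Colonel Blotto game, opponents divide limited forces among several battlefields. The classical model settles each battlefield by comparing the forces sent there. In security applications, however, the allocation only sets the terms of a local contest. A defender who has assigned guards to a district must still choose their patrols, and an attacker must still choose a target.

The *two-level Blotto game* of Afiouni et al. (2025), henceforth ACLK, models this by placing on each battlefield a zero-sum matrix game whose entries depend on the allocation. The expected battlefield payoffs are then combined by an *aggregator*, which in ACLK is the sum or the min. A *partially pure Nash equilibrium* (PPNE) is an equilibrium with a deterministic allocation and mixed battlefield actions. The central existence result of ACLK, their Theorem 10, concerns the *one-sided* game, where only the maximizer allocates. It asserts that a PPNE exists under the min aggregator whenever soldiers are divisible and utilities are continuous.

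We ask for which battlefields, and for which aggregators, such a minimax theorem is true. The second question matters because many objectives are neither a sum nor a min. An election is decided by its tipping-point district, and a network is as secure as its safest route.

Our contributions are summarized in Table 1. First, we give a counterexample to Theorem 10 of ACLK and identify the condition on a battlefield that the theorem needs. Utilities that are nondecreasing in the allocation satisfy it, and they may have jumps. Second, and mainly, we characterize the aggregators under which every one-sided game with nondecreasing utilities has a PPNE (Theorem 2). This includes discrete soldiers, for which ACLK obtain equilibria only by randomizing the allocation. Third, we determine the worst-case duality gap of the sum aggregator for $n\ge18$ battlefields, and we classify aggregators in the two-sided continuous game. Fourth, we treat randomized continuous allocations, which ACLK leave open, in the one-sided game with a quasiconcave aggregator.

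| Setting | Battlefields | Equilibrium always exists | Theorem |
|---|---|---|---|
| One-sided, pure, continuous or discrete soldiers | monotone | iff every conflict of $F$ is tradable | 2 |
| The same, with $F$ symmetric | monotone | iff $F$ is a generalized median | 4 |
| One-sided, pure, any compact allocation set | securable | iff $F$ is noncompensatory | 3 |
| Two-sided, pure, continuous soldiers | monotone, continuous | iff $F$ depends on at most one battlefield | 6 |
| One-sided, randomized | continuous | if $F$ is quasiconcave | 7 |

*Table 1: Existence results. The aggregator $F$ is continuous and nondecreasing, and utilities are bounded and upper semicontinuous. The terms are defined in Sections 2 and 3.*

**Related work.** The closest work is ACLK, and we know of no later correction or extension of their theorem. Ahmadinejad et al. (2019) and Behnezhad et al. (2023) solve discrete additive Blotto games by linear programming. Recent algorithms and complexity results (Bichler and Ghosh 2026a,b; Pollatos and Kontogiannis 2026) concern games without battlefield subgames. Nonlinear functions of expected payoff vectors appear in multi-objective games, where equilibria can fail to exist (Rădulescu et al. 2020; Röpke et al. 2021). Three notions that we use come from decision theory and voting: noncompensatory models (Bouyssou and Marchant 2007), generalized medians (Moulin 1980), and the duality between trades and weights (Taylor and Zwicker 1992). Other borrowed techniques are credited where they appear.

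## 2 Preliminaries

There are $n$ battlefields. Player 1 minimizes and Player 2 maximizes. Games are one-sided except in Section 3.4.

Player 2 chooses an allocation $\sigma$ from a nonempty compact set $Z\subseteq[0,m]^n$, where $m>0$. The case of *continuous soldiers* is $Z=\Sigma=\{\sigma\ge0:\sum_i\sigma_i=m\}$. The case of *discrete soldiers* is $Z=\Sigma\cap\mathbb Z^n$ with $m$ an integer.

On battlefield $i$, player $j$ has a finite action set $\mathcal A_i^j$ and chooses $\delta_i^j\in\Delta(\mathcal A_i^j)$. Player 1 does not observe $\sigma$. With $s$ soldiers present, the payoff is $u_i(\alpha^1,\alpha^2,s)$, extended bilinearly to mixed actions. **Throughout, utilities are bounded and upper semicontinuous in $s\in[0,m]$.** A battlefield is *monotone* if all its utilities are nondecreasing in $s$, and a game is monotone if all its battlefields are.

**An aggregator is a continuous function $F:\mathbb R^n\to\mathbb R$ that is nondecreasing in each coordinate.** The overall payoff is
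$$U=F\big(u_1(\delta_1^1,\delta_1^2,\sigma_1),\dots,u_n(\delta_n^1,\delta_n^2,\sigma_n)\big).$$
A PPNE is a saddle point of $U$, where Player 1 controls $\delta^1$ and Player 2 controls $(\sigma,\delta^2)$. We write $(c,x_{-i})$ for the vector $x$ with coordinate $i$ replaced by $c$.

The best-response payoff and the value of battlefield $i$ are
$$b_i(\delta,s)=\max_{\alpha\in\mathcal A_i^2}u_i(\delta,\alpha,s),\qquad v_i(s)=\min_{\delta\in\Delta(\mathcal A_i^1)}b_i(\delta,s).$$
Let $v(\sigma)=(v_i(\sigma_i))_i$ and $b(\delta^1,\sigma)=(b_i(\delta_i^1,\sigma_i))_i$. The first formula below extends Proposition 4 of ACLK. All proofs are in Appendix A.

**Lemma 1.** *The max-min and min-max values of $U$ are attained and equal, respectively,*
$$\underline V=\max_{\sigma\in Z}F(v(\sigma)),\qquad \overline V=\min_{\delta^1}\max_{\sigma\in Z}F(b(\delta^1,\sigma)).$$
*A PPNE exists if and only if the duality gap $\overline V-\underline V\ge0$ is zero.*

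The gap is what Player 1 loses by not seeing the allocation. The next condition says that she does not need to see it in order to defend one fixed level on one battlefield.

**Definition 1 (Securable).** A mixed action $\delta$ *secures level* $\tau$ on battlefield $i$ if $b_i(\delta,s)\le\tau$ for every $s\in[0,m]$ with $v_i(s)\le\tau$. The battlefield is *securable* if each $\tau\in\mathbb R$ is secured by some $\delta$.

**Lemma 2.** *Every monotone battlefield is securable.*

A battlefield on which Player 1 has only one action is also securable, whether or not it is monotone.

## 3 Colonel Blotto with Pure Allocations

### 3.1 Min Aggregator

We begin by showing that continuity does not suffice.

**Proposition 1.** *Consider continuous soldiers and the min aggregator.*

1. *There is a two-battlefield game with affine utilities in which $\underline V=1/2$ and $\overline V=1$.*
2. *For continuous piecewise linear utilities with rational data in binary, deciding whether a PPNE exists is $\Sigma_2^p$-hard.*

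**Remark 1.** Part 1 contradicts Theorem 10 of ACLK. Their proof uses the Kneser–Fan theorem. When verifying convexlikeness, it selects the minimizer's witness after fixing the maximizer's strategy, whereas the definition requires one witness for all of the maximizer's strategies.

An additional hypothesis is therefore unavoidable. The next theorem shows that securability is the right one.

**Theorem 1.** *Under the min aggregator, every game with securable battlefields has a PPNE. Conversely, suppose a battlefield with continuous utilities is not securable. Then adding a second battlefield, with a continuous utility and one action per player, produces a game with continuous soldiers and no PPNE.*

By Lemma 2, this proves existence for the affine, quadratic and logarithmic utilities in the experiments of ACLK, which are all nondecreasing. It also covers threshold utilities and discrete soldiers.

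### 3.2 General Aggregators

Under the min, Player 1 has one level to defend on each battlefield. Under other aggregators, the relevant level can depend on the payoffs elsewhere, and hence on the hidden allocation. We call this a conflict.

**Definition 2 (Conflict and trade).** A *conflict* of $F$ at battlefield $i$ and level $t$ is a pair $p,q\in\mathbb R^n$ such that, for some $c\in\mathbb R$,
$$F(p)\le t<F(q_i,p_{-i})\qquad\text{and}\qquad F(q)\le t<F(c,q_{-i}).$$
Necessarily $p_i<q_i<c$. For $S\subseteq[n]$, the *hybrid* $(p_S,q_{-S})$ agrees with $p$ on $S$ and with $q$ elsewhere. The conflict is *tradable* if there is a random set $S$ such that $\Pr[j\in S]$ is the same for all $j\in[n]$, and $F(p_S,q_{-S})>t$ with probability one.

A tradable conflict is harmless, because a player who can afford both $p$ and $q$ can also afford a hybrid that exceeds level $t$. Our main theorem says that untradable conflicts are the only obstruction.

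**Theorem 2 (Minimax theorem for general aggregators).** *For an aggregator $F$, the following are equivalent.*

1. *Every monotone game with continuous soldiers has a PPNE.*
2. *Every monotone game with discrete soldiers has a PPNE.*
3. *Every conflict of $F$ is tradable.*

*If condition 3 fails, the counterexamples can be chosen with continuous piecewise linear utilities, with two actions for Player 1 on one battlefield, and with all other action sets singletons.*

For sufficiency, we commit Player 1 on one battlefield at a time without raising the max-min value. For necessity, a separating hyperplane turns an untradable conflict into soldier costs under which $p$ and $q$ are affordable and nothing above level $t$ is.

Trades rely on monotone utilities and a single budget. Without these, the class of aggregators shrinks to a known one. Call $F$ *noncompensatory* if for each $t$ there are thresholds $\tau_1,\dots,\tau_n$ such that the set $\{i:x_i>\tau_i\}$ determines whether $F(x)>t$.

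**Theorem 3.** *For an aggregator $F$, the following are equivalent.*

1. *Every game with securable battlefields and a compact allocation set has a PPNE.*
2. *$F$ has no conflict.*
3. *$F$ is noncompensatory.*

The equivalence of conditions 2 and 3 is a form of the characterization by Bouyssou and Marchant (2007). The link with equilibria is what we add.

For a nonempty family $\mathcal C$ of nonempty subsets of $[n]$, the aggregator
$$F_{\mathcal C}(x)=\max_{S\in\mathcal C}\min_{i\in S}x_i$$
is noncompensatory, with $\tau_i=t$. The family of all $k$-sets gives the $k$-th largest payoff. The winning coalitions of a weighted election give a weighted median. The source–sink paths of a graph give the value of the safest route.

**Remark 2.** The classes in Theorems 2 and 3 differ. Let
$$F(x)=\max\{\min(x_1,x_2,x_3),\ \min(x_1-1,x_4,x_5),\ \min(x_2,x_4),\ \min(x_3,x_5)\}.$$
The pair $(0,1,1,0,0)$, $(1,0,0,1,1)$ is a conflict at level $0$. At any level $t$, only $x_1$ is compared with two thresholds, $t$ and $t+1$. Hence every conflict is at battlefield 1 and has $p_2,p_3,q_4,q_5>t$. A fair choice between $S=\{1,2,5\}$ and $S=\{3,4\}$ trades it.

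For symmetric aggregators, meaning those invariant under permutations of the battlefields, the two classes coincide and have a closed form.

**Theorem 4.** *A symmetric aggregator satisfies the conditions of Theorem 2 if and only if it is a generalized median, that is,*
$$F(x)=\operatorname{med}\big(\varphi(x_1),\dots,\varphi(x_n),a_1,\dots,a_{n-1}\big)$$
*for a continuous nondecreasing $\varphi:\mathbb R\to\mathbb R$ and constants $a_l\in[-\infty,\infty]$. Every such aggregator is noncompensatory.*

**Computing an equilibrium.** For the min aggregator and nonlinear utilities, ACLK compute the maximizer's strategy by subgradient ascent. Threshold search, a standard method in max-min resource allocation (Ibaraki and Katoh 1988), gives both players' strategies for every $F_{\mathcal C}$.

**Proposition 2.** *Consider a monotone game with aggregator $F_{\mathcal C}$. Suppose an oracle returns a cheapest member of $\mathcal C$ for given nonnegative integer costs on $[n]$.*

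1. *With discrete soldiers, an exact PPNE can be found by solving $O(n^2\Lambda^2)$ battlefield matrix games and making $O(n\Lambda)$ oracle calls, where $\Lambda=\log(m+2)$.*
2. *With continuous soldiers and $L$-Lipschitz utilities, the same bounds with $\Lambda=\log(Lm/\varepsilon+2)$ give a profile with a pure allocation from which neither player can gain more than $\varepsilon$.*

For order statistics, including the min, the oracle only has to sort the costs.

### 3.3 Sum Aggregator

ACLK show by example that the sum aggregator can have a positive gap (their Proposition 3). We determine how large the gap can be.

**Theorem 5.** *Suppose all battlefields are securable and all utilities lie in $[0,1]$. Then Player 1 has a strategy with*
$$b_i(\delta_i^1,s)\le v_i(s)+1/e\qquad\text{for all }i\text{ and }s.$$
*In particular, the duality gap under the sum aggregator is at most $n/e$. Over monotone games with continuous soldiers and continuous utilities in $[0,1]$, the supremum of this gap is at least $(n-1)/e$ for every $n$, and it equals $n/e$ for $n\ge18$.*

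Under these assumptions, every aggregator that is $1$-Lipschitz in the maximum norm has gap at most $1/e$. For $n\ge18$ the average is therefore a worst such aggregator, while order statistics have no gap. The one-dimensional distributions behind the constant $1/e$ are those of minimax-regret pricing (Bergemann and Schlag 2008). For the lower bound we couple $n$ copies of one of them so that their sum is constant, a problem known as complete mixability (Wang and Wang 2011).

### 3.4 Two-Sided Games

Now let both players allocate continuous soldiers, with budgets $m^1$ and $m^2$. The game is *monotone* if each utility on battlefield $i$ is nonincreasing in $\sigma_i^1$ and nondecreasing in $\sigma_i^2$. Theorem 7 of ACLK shows that a PPNE can fail to exist under the sum and the min. The same holds for every nontrivial aggregator.

**Theorem 6.** *Every two-sided monotone game with continuous soldiers, continuous utilities and aggregator $F$ has a PPNE if and only if $F$ depends on at most one coordinate.*

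## 4 Colonel Blotto with Randomized Allocations

We return to the one-sided game with arbitrary continuous utilities, the hypothesis of Theorem 10 of ACLK. Player 2 may now use any probability distribution over pairs $(\sigma,\alpha^2)\in Z\times\prod_i\mathcal A_i^2$. As in their discrete model, $F$ is applied to the vector of expected battlefield payoffs. Let $D=\sum_i|\mathcal A_i^1|$.

**Theorem 7.** *If the utilities are continuous and the aggregator is quasiconcave, there is a Nash equilibrium in which Player 2 mixes over at most $D$ pairs $(\sigma,\alpha^2)$. For every $n\ge2$ and all sizes $|\mathcal A_i^1|$, some such game with continuous soldiers and the min aggregator requires $D$ distinct allocations.*

Discrete soldiers and $F=\min$ give Theorem 6 of ACLK as a special case. The support bound uses the moment-space argument for separable games (Dresher, Karlin, and Shapley 1950).

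## 5 Conclusion

We characterized the aggregators for which pure allocations suffice in monotone one-sided two-level Blotto games, and we identified the battlefield condition that the min aggregator requires. Two questions remain open. For randomized allocations, we give only a sufficient condition on the aggregator. For $2\le n\le17$, we only locate the worst-case gap of the sum between $(n-1)/e$ and $n/e$.

## References

- Afiouni, S.; Černý, J.; Ling, C. K.; and Kroer, C. 2025. Colonel Blotto with battlefield games. arXiv:2511.06518.
- Ahmadinejad, A.; Dehghani, S.; Hajiaghayi, M.; Lucier, B.; Mahini, H.; and Seddighin, S. 2019. From duels to battlefields: Computing equilibria of Blotto and other games. *Mathematics of Operations Research* 44.
- Behnezhad, S.; Dehghani, S.; Derakhshan, M.; Hajiaghayi, M.; and Seddighin, S. 2023. Fast and simple solutions of Blotto games. *Operations Research* 71.
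- Bergemann, D.; and Schlag, K. 2008. Pricing without priors. *Journal of the European Economic Association* 6.
- Berman, P.; Karpinski, M.; Larmore, L.; Plandowski, W.; and Rytter, W. 2002. On the complexity of pattern matching for highly compressed two-dimensional texts. *Journal of Computer and System Sciences* 65.
- Bichler, M.; and Ghosh, A. 2026a. Efficient equilibrium computation in Colonel Blotto games. arXiv:2611.05221.
- Bichler, M.; and Ghosh, A. 2026b. The complexity of discrete Colonel Blotto games. arXiv:2612.00487.
- Bouyssou, D.; and Marchant, T. 2007. An axiomatic approach to noncompensatory sorting methods in MCDM, I: The case of two categories. *European Journal of Operational Research* 178.
- Dresher, M.; Karlin, S.; and Shapley, L. S. 1950. Polynomial games. In *Contributions to the Theory of Games I*.
- Ibaraki, T.; and Katoh, N. 1988. *Resource Allocation Problems: Algorithmic Approaches*. MIT Press.
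- Moulin, H. 1980. On strategy-proofness and single peakedness. *Public Choice* 35.
- Pollatos, V.; and Kontogiannis, A. 2026. The complexity of computing Nash equilibria in Colonel Blotto games. arXiv:2610.05956.
- Rădulescu, R.; Mannion, P.; Zhang, Y.; Roijers, D. M.; and Nowé, A. 2020. A utility-based analysis of equilibria in multi-objective normal form games. arXiv:2001.08177.
- Röpke, W.; Roijers, D. M.; Nowé, A.; and Rădulescu, R. 2021. On Nash equilibria in normal-form games with vectorial payoffs. arXiv:2112.06500.
- Taylor, A.; and Zwicker, W. 1992. A characterization of weighted voting. *Proceedings of the American Mathematical Society* 115.
- Wang, B.; and Wang, R. 2011. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis* 102.

## A Proofs

We write $\mathbf 1_R$ for the indicator vector of a set $R$, and $w(R)=\sum_{j\in R}w_j$. The unit ramp is $r(s)=\min\{1,\max\{0,s\}\}$.

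### A.1 Proof of Lemma 1

Since $F$ is nondecreasing, each player optimizes battlefield actions coordinate by coordinate. Together with von Neumann's theorem on each battlefield, this gives both formulas.

Each $b_i$ is continuous in $\delta$ and upper semicontinuous in $s$, so $v_i$ is upper semicontinuous. Composition with the continuous nondecreasing $F$ preserves upper semicontinuity, so both maxima over $Z$ are attained. The map $\delta^1\mapsto\max_\sigma F(b(\delta^1,\sigma))$ is a supremum of continuous functions. It is therefore lower semicontinuous and attains its minimum. When both values are attained, a saddle point exists exactly when they agree. ∎

### A.2 Proof of Lemma 2

Fix $\tau$. For each $s$ with $v_i(s)\le\tau$, the set $\{\delta:b_i(\delta,s)\le\tau\}$ is nonempty and compact. These sets shrink as $s$ grows, so they have a common point, which secures $\tau$. If there is no such $s$, every $\delta$ secures $\tau$. ∎

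### A.3 Proof of Proposition 1

**Part 1.** Let $m=2$. On battlefield 1, Player 1 chooses between the payoffs $s$ and $2-s$. On battlefield 2, Player 2 chooses between $s-1$ and $1-s$. In each case the other player has one action.

With $d=|\sigma_1-1|=|\sigma_2-1|$, we have $v(\sigma)=(1-d,d)$, so $\underline V=1/2$. For any $\delta^1$, the payoffs of battlefield 1 at $\sigma_1=0$ and $\sigma_1=2$ add up to $2$, so one of them is at least $1$. At both allocations, battlefield 2 yields its maximum payoff of $1$. Hence $\overline V=1$.

**Part 2.** The following problem is $\Sigma_2^p$-complete (Berman et al. 2002). Given nonnegative integer vectors $a,a'$ and a nonnegative integer $T$, decide whether some 0/1 vector $x$ satisfies $a\cdot x+a'\cdot y\ne T$ for all 0/1 vectors $y$.

Delete the zero entries, double the others, append an entry $1$ to each vector, and replace $T$ by $2T+1$. This preserves the answer. So we may assume that all numbers are positive and that $a$ is nonempty.

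Let $m=T$ and create one battlefield per entry, $n$ in total. Put $h(s)=\max\{0,1-2n|s|\}$. The battlefield of an entry $d$ offers the payoffs $h(s)$ (action 0) and $h(s-d)$ (action 1). Player 1 chooses the action for entries of $a$, and Player 2 for entries of $a'$. The two payoffs are nonnegative and never both positive. Thus the battlefields of $a$ have value $0$ for all $s$, and $\underline V=0$.

Suppose $x$ is a witness and Player 1 plays $x$. If some reply $(\sigma,y)$ had a positive payoff, summing over the battlefields would give $|T-a\cdot x-a'\cdot y|<1/2$, which is impossible. So $\overline V=0$.

Suppose there is no witness. Given $\delta^1$, let $x$ consist of its most likely actions, and choose $y$ with $a\cdot x+a'\cdot y=T$. The allocation with entries $a_ix_i$ and $a'_jy_j$, played with actions $y$, earns at least $1/2$. So $\overline V\ge1/2$. Lemma 1 completes the reduction. ∎

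### A.4 Proof of Theorem 1

Let Player 1 secure level $\underline V$ on every battlefield. Each $\sigma\in Z$ has a battlefield with $v_i(\sigma_i)\le\underline V$, and there $b_i(\delta_i^1,\sigma_i)\le\underline V$. Hence $\overline V\le\underline V$.

Conversely, suppose battlefield 1 has continuous utilities and level $\tau$ cannot be secured. The set $E=\{s:v_1(s)\le\tau\}$ is nonempty and compact, and
$$\tau'=\min_\delta\max_{s\in E}b_1(\delta,s)>\tau.$$
Give battlefield 2 the utility $u_2(s)=\tau+\tau'-v_1(m-s)$. On $\Sigma$ the two battlefield values add up to $\tau+\tau'$, so $\underline V\le(\tau+\tau')/2$. For each $\delta$ there is $s\in E$ with $b_1(\delta,s)\ge\tau'$, and then also $u_2(m-s)\ge\tau'$. So $\overline V\ge\tau'>\underline V$. ∎

### A.5 Proof of Theorem 2

#### Sufficiency

Suppose every conflict is tradable. Fix a monotone game with either type of soldiers, and let $t=\underline V$. We choose $\delta_1^1,\dots,\delta_n^1$ in order. Before step $i$, put
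$$g_j(s)=b_j(\delta_j^1,s)\quad(j<i),\qquad g_j(s)=v_j(s)\quad(j\ge i),$$
and let $g(\sigma)=(g_j(\sigma_j))_j$. We maintain the invariant
$$F(g(\sigma))\le t\qquad\text{for all }\sigma\in Z.\tag{1}$$
It holds before step 1 by Lemma 1. After step $n$ it says $\overline V\le t$, as required.

*Claim. If (1) holds, then no pair $g(\sigma),g(\sigma')$ with $\sigma,\sigma'\in Z$ is a conflict at level $t$.*

Suppose otherwise, and let $S$ be a trade for this conflict, with $\Pr[j\in S]=\lambda$. The random vector $\rho=(\sigma_S,\sigma'_{-S})$ has expected total $\lambda m+(1-\lambda)m=m$. Moreover, $g(\rho)$ is the corresponding hybrid of $g(\sigma)$ and $g(\sigma')$. So some realization has $\sum_j\rho_j\le m$ and $F(g(\rho))>t$. Adding the unused soldiers to battlefield 1 gives an element of $Z$ for either type of soldiers. Every $g_j$ is nondecreasing, so this element violates (1). The claim follows.

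*Step $i$.* Call $\sigma\in Z$ *exposed* if $F(c,g(\sigma)_{-i})>t$ for some $c\in\mathbb R$. For an unexposed allocation, (1) survives any change of coordinate $i$. If no allocation is exposed, choose $\delta_i^1$ arbitrarily. Otherwise let
$$\tau=\sup\{v_i(\sigma_i):\sigma\text{ exposed}\},$$
which is finite because utilities are bounded.

We have $F(\tau,g(\sigma)_{-i})\le t$ for all $\sigma\in Z$. If this failed at $\sigma$, continuity of $F$ would give an exposed $\sigma'$ with $F(v_i(\sigma_i'),g(\sigma)_{-i})>t$. Then $p=g(\sigma)$ and $q=g(\sigma')$ would be a conflict at battlefield $i$ and level $t$, contrary to the claim.

By Lemma 2, we can choose $\delta_i^1$ to secure level $\tau$. Every exposed $\sigma$ has $v_i(\sigma_i)\le\tau$, and hence $b_i(\delta_i^1,\sigma_i)\le\tau$. So (1) is preserved.

#### Necessity

Let $p,q$ be an untradable conflict at battlefield $i$ and level $t$, with $c$ as in Definition 2. Put
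$$P=\{j:p_j>q_j\},\qquad Q=\{j:q_j>p_j\},\qquad J=P\cup Q.$$
Note that $i\in Q$. Let $x_j^-=\min(p_j,q_j)$ and $x_j^+=\max(p_j,q_j)$. For $R\subseteq J$, let $x^R$ agree with $x^+$ on $R$ and with $x^-$ elsewhere, so that $x^P=p$ and $x^Q=q$. The family
$$\mathcal W=\{R\subseteq J:F(x^R)>t\}$$
is closed under supersets within $J$. It contains $J$, because $x^J\ge(q_i,p_{-i})$.

*Soldier costs.* We show that the polyhedron $\operatorname{conv}\{\mathbf 1_R:R\in\mathcal W\}+\mathbb R_{\ge0}^J$ misses the segment from $\mathbf 1_P$ to $\mathbf 1_Q$.

Otherwise there are $\lambda\in[0,1]$ and a random $R\in\mathcal W$ with $\Pr[j\in R]\le\lambda$ on $P$ and $\Pr[j\in R]\le1-\lambda$ on $Q$. By adding elements to $R$ at random, we can make all these inequalities tight while keeping $R\in\mathcal W$. Let $S$ consist of $(R\cap P)\cup(Q\setminus R)$, together with each $j\notin J$ with probability $\lambda$. Then $\Pr[j\in S]=\lambda$ for all $j$, and $(p_S,q_{-S})=x^R$. This is a trade, a contradiction.

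Strict separation now gives $w\in\mathbb R^J$ with
$$\max\{w(P),w(Q)\}<\min_{R\in\mathcal W}w(R).$$
Here $w\ge0$, because the separating functional is bounded below on the polyhedron. After perturbing and scaling, we may assume that the $w_j$ are positive integers and that
$$m:=\max\{w(P),w(Q)\}\quad\text{satisfies}\quad w(R)>m+n\ \text{ for all }R\in\mathcal W.\tag{2}$$

*The game.* By continuity, choose $\eta\in(0,1)$ with $F((1-\eta)q_i+\eta p_i,p_{-i})>t$. Define $M$ by $q_i+\eta(p_i+M-q_i)=c$, so that $M>q_i-p_i$. Player 2 has budget $m$ and one action on every battlefield. The utilities are as follows.

- A battlefield $j\notin J$ pays the constant $p_j=q_j$.
- A battlefield $j\in J\setminus\{i\}$ pays $x_j^-+(x_j^+-x_j^-)\,r(s-w_j+1)$.
- On battlefield $i$, Player 1 chooses between the constant $q_i$ and $p_i+M\,r(s-w_i+1)$.

All of them are continuous, piecewise linear and nondecreasing.

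*Max-min value.* For $\sigma\in\Sigma$, let $R=\{j\in J:\sigma_j>w_j-1\}$. Then $v(\sigma)\le x^R$ and $w(R)\le m+n$. By (2), $R\notin\mathcal W$. Hence $\underline V\le t$.

*Min-max value.* Let Player 1 use her second action on battlefield $i$ with probability $y$.

- If $y\le\eta$, Player 2 chooses an integer allocation with $\sigma_j\ge w_j$ on $P$. The payoff vector is then at least $((1-\eta)q_i+\eta p_i,p_{-i})$.
- If $y>\eta$, Player 2 chooses an integer allocation with $\sigma_j\ge w_j$ on $Q$. Battlefield $i$ pays $q_i+y(p_i+M-q_i)\ge c$, so the payoff vector is at least $(c,q_{-i})$.

Both allocations exist by the definition of $m$, and in both cases $F$ exceeds $t$. Thus $\overline V>t\ge\underline V$, for continuous and for discrete soldiers. ∎

### A.6 Proof of Theorem 3

**2 implies 1.** Repeat the sufficiency argument of Section A.5. The claim now holds trivially. Apart from the claim, the argument uses only that each level can be secured, and it applies to every compact $Z$.

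**1 implies 2.** Given a conflict, use the utilities constructed in Section A.5 with all $w_j=1$, with $m=1$, and with $Z=\{\mathbf 1_P,\mathbf 1_Q\}\subseteq[0,1]^n$. Then $v(\mathbf 1_P)=p$ and $v(\mathbf 1_Q)=q$, so $\underline V\le t$. The same two cases as before give $\overline V>t$.

**3 implies 2.** A conflict at battlefield $i$ would require both $p_i\le\tau_i<q_i$ and $q_i\le\tau_i<c$.

**2 implies 3.** Fix $t$ and $i$. For each $y\in\mathbb R^{n-1}$, continuity and monotonicity give $\theta(y)\in[-\infty,\infty]$ such that $F(x_i,y)>t$ exactly when $x_i>\theta(y)$. Two finite values $\theta(y)<\theta(z)$ would make $(\theta(y),y)$ and $(\theta(z),z)$ a conflict.

Let $\tau_i$ be the only finite value of $\theta$, or $0$ if there is none. Moving $x_i$ within $(-\infty,\tau_i]$ or within $(\tau_i,\infty)$ never changes whether $F(x)>t$. Changing one coordinate at a time gives condition 3. ∎

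### A.7 Proof of Theorem 4

Whether a generalized median exceeds $t$ depends only on $\{i:\varphi(x_i)>t\}$. So it is noncompensatory, and it has no conflict by Theorem 3.

Conversely, let $F$ be symmetric with all conflicts tradable. Then no conflict at battlefield $i$ has $p_{-i}\ge q_{-i}$. Indeed, in such a conflict every hybrid with $i\in S$ is at most $p$. A trade would therefore have $\Pr[i\in S]=0$, hence $S=\emptyset$, and its only hybrid would be $q$, which has $F(q)\le t$.

**Two exchange rules.** Fix $t$ and all but two coordinates, and let $f$ be the resulting symmetric function of two variables. For $a<b$ and any $c$, the following hold.

- **(A)** If $f(a,b)\le t<f(b,b)$, then $f(c,a)\le t$. Otherwise $p=(a,b)$ and $q=(b,a)$ form an excluded conflict at the first variable.
- **(B)** If $f(a,a)\le t<f(a,b)$, then $f(c,b)>t$. Otherwise $p=(c,b)$ and $q=(a,a)$ form an excluded conflict at the first variable.

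**One level.** Let $\varphi(s)=F(s,\dots,s)$. Let $I$ be the set of levels $t$ such that $\varphi$ takes both a value at most $t$ and a value above $t$. Fix $t\in I$ and let $a=\max\{s:\varphi(s)\le t\}$. We write $b^{[k]}$ for $k$ copies of $b$.

For $b>a$, let $k=k_b\in[n]$ be the least number with $F(b^{[k]},a^{[n-k]})>t$. We show that
$$F(c^{[k-1]},a^{[n-k+1]})\le t\quad(c\ge b),\qquad F(b^{[k]},c^{[n-k]})>t\quad(c\le a).\tag{3}$$

For the first inequality, start from $(b^{[k-1]},a^{[n-k+1]})$ and replace the $b$'s by $c$ one at a time. At every stage, raising one $a$ to $b$ would give a value above $t$, by monotonicity and symmetry. So (A) applies to one $a$ and one $b$.

For the second, start from $(b^{[k]},a^{[n-k]})$ and replace the $a$'s by $c$ one at a time. At every stage, lowering one $b$ to $a$ would give a value at most $t$. So (B) applies.

By (3), $F(x)\le t$ if fewer than $k_b$ coordinates exceed $a$, and $F(x)>t$ if at least $k_b$ coordinates are at least $b$. The first statement gives $k_{b'}\ge k_b$ for all $b,b'>a$, so $k_b$ is a constant $k(t)$. Therefore
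$$F(x)>t\iff\#\{j:\varphi(x_j)>t\}\ge k(t).\tag{4}$$

**All levels.** Put $k(t)=1$ if $\varphi>t$ everywhere, and $k(t)=n$ if $\varphi\le t$ everywhere. Then (4) holds for all real $t$.

The function $k$ is nondecreasing. It suffices to check this for $t<t'$ in $I$. Take $x$ with exactly $k(t')$ coordinates satisfying $\varphi(x_j)>t'$ and the others satisfying $\varphi(x_j)\le t$. Then $F(x)>t'>t$, so $k(t')\ge k(t)$.

Let $a_l=\inf\{t:k(t)>l\}$ for $l\in[n-1]$, with $\inf\emptyset=\infty$. For $t\notin\{a_1,\dots,a_{n-1}\}$, exactly $n-k(t)$ of the $a_l$ exceed $t$. A median of $2n-1$ numbers exceeds $t$ exactly when at least $n$ of them do. By (4), $F$ and the stated median have the same strict superlevel sets at all but finitely many levels, so they are equal. ∎

### A.8 Proof of Proposition 2

**Discrete soldiers.** Write $V=\underline V$. For a level $t$, let $c_i(t)$ be the least $k\in\{0,\dots,m\}$ with $v_i(k)\ge t$, or $m+1$ if there is none. Then $t\le V$ if and only if some $S\in\mathcal C$ has $\sum_{i\in S}c_i(t)\le m$. By binary search, this test takes $O(n\Lambda)$ matrix games and one oracle call.

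For each $i$, use $O(\Lambda)$ tests to find the largest $k_i$ with $v_i(k_i)\le V$, if there is one. Since $V$ equals some $v_i(k)$, it is the largest of the numbers $v_i(k_i)$.

Player 2 takes a cheapest $S$ for the costs $c_i(V)$ and assigns $c_i(V)$ soldiers to each $i\in S$. He places the rest arbitrarily and plays optimally in each resulting matrix game. This guarantees $V$.

On battlefield $i$, Player 1 plays an optimal strategy of the matrix game at $k_i$, or anything if $k_i$ does not exist. By monotonicity this secures level $V$. For every allocation, each $S\in\mathcal C$ contains an $i$ with $v_i(\sigma_i)\le V$, so she concedes at most $V$.

**Continuous soldiers.** Apply this method with soldiers of size $m/N$, where $N=\max\{1,\lceil Lm/\varepsilon\rceil\}$, and let $V_N$ be the value. Player 2's strategy still guarantees $V_N$. For each $\sigma\in\Sigma$, rounding down and reassigning the remainder gives a grid allocation $\sigma'$ with $\sigma_i'\ge\sigma_i-m/N$. Hence $b_i(\delta_i^1,\sigma_i)\le b_i(\delta_i^1,\sigma_i')+\varepsilon$ for all $i$, and Player 1 concedes at most $V_N+\varepsilon$. ∎

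### A.9 Proof of Theorem 5

Let $\ell=1-1/e$ and let $N$ be a positive integer.

**Upper bound.** Draw $\tau$ from the probability density $1/(1-\tau)$ on $[0,\ell]$. Round it up to a multiple of $1/N$, and play a mixed action that secures the rounded level. Let $\delta^{(N)}$ be the resulting finite mixture.

The action drawn concedes at most $\tau+1/N$ when $\tau\ge v_i(s)$, and at most $1$ always. If $v_i(s)\le\ell$, convexity of $b_i$ in $\delta$ gives
$$b_i(\delta^{(N)},s)\le1+\frac1N-\int_{v_i(s)}^{\ell}(1-\tau)\frac{d\tau}{1-\tau}=v_i(s)+\frac1e+\frac1N.$$
If $v_i(s)>\ell$, the final bound holds trivially. Any limit point of $\delta^{(N)}$ as $N\to\infty$ has the stated property. Lemma 1 then bounds the gap of the sum by $n/e$.

**The games for the lower bound.** Let $n\ge2$, as the case $n=1$ is trivial. On each battlefield, Player 2 has one action and Player 1 chooses $\tau\in\{0,1/N,\dots,1\}$. The payoff is
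$$u(\tau,s)=\min\{1,\ \tau+N\max\{0,s-\tau\}\}.$$
Then $u(\tau,s)\ge s$ for $s\in[0,1]$. Also $v_i(s)\le s+1/N$ for all $s\ge0$, so $\underline V\le m+n/N$.

Let $\mu$ be the law on $[0,\ell]$ with $\Pr[X\le x]=1/(e(1-x))$. Its mean is $1-2/e$, and $(1-x)\Pr[X\le x]\le1/e$ for all $x\ge0$. Since $u(\tau,s)\ge\tau$ always and $u(\tau,s)=1$ for $s\ge\tau+1/N$, every action $\tau$ satisfies
$$\mathbb E\,u(\tau,X)\ge1-(1-\tau)\Pr[X\le\tau+1/N]\ge1-\frac1e-\frac1N=\mathbb EX+\frac1e-\frac1N.$$

Suppose a random vector in $[0,1]^n$ has a constant sum, which we take as the budget $m$, and suppose $k$ of its coordinates have law $\mu$. Against any $\delta^1$, this random allocation earns at least $m+k(1/e-1/N)$ in expectation. Some pure allocation does as well, so the gap is at least $k/e-2n/N$. Since $N$ is arbitrary, it remains to construct such vectors with $k=n-1$, and with $k=n$ when $n\ge18$.

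**Stratified sampling.** Let $\nu$ be any law on $[0,\ell]$, with nondecreasing quantile function $H:[0,1]\to[0,\ell]$. For $\omega$ uniform on $[0,1)$, each of the $k$ variables $H(\operatorname{frac}(\omega+j/k))$, $j\in[k]$, has law $\nu$. Exactly one argument falls in each interval $[(j-1)/k,j/k)$. So the sum lies between $\sum_{j=0}^{k-1}H(j/k)$ and $\sum_{j=1}^kH(j/k)$, which differ by at most $\ell$.

Take $\nu=\mu$ and $k=n-1$. A last coordinate in $[0,\ell]$ then makes the sum constant, which proves the bound $(n-1)/e$.

**The case $n\ge18$.** On $(0,\ell]$, the law $\mu$ has density at least $1/e$, and $1/e\ge4/(n\ell)$. Hence
$$\mu=\tfrac4n\operatorname{Unif}[0,\ell]+\left(1-\tfrac4n\right)\nu$$
for some law $\nu$ on $[0,\ell]$. Take $n-4$ stratified variables of law $\nu$, and write their sum as $a+\ell Y$ with $a$ constant and $Y\in[0,1]$. We cancel $Y$ with four variables that are uniform on $[0,1]$.

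Let $\omega_1$ be uniform on $[0,1)$ and independent of $Y$, and let $\omega_2=1-\operatorname{frac}(Y+\omega_1)$. Then $\omega_2$ is uniform, and $Y+\omega_1+\omega_2=1+B$ with $B=\lfloor Y+\omega_1\rfloor\in\{0,1\}$.

Let $\beta=\Pr[B=1]$. Draw $\omega_3$ uniformly from $(0,\beta)$ if $B=1$, and from $(\beta,1)$ if $B=0$. Put $\omega_4=\operatorname{frac}(\beta-\omega_3)$. Both are uniform, and $B+\omega_3+\omega_4=1+\beta$ almost surely.

The $n-4$ stratified variables and $\ell\omega_1,\dots,\ell\omega_4$ therefore have the constant sum $a+\ell(2+\beta)$. After a uniformly random permutation, each of the $n$ coordinates has law $\mu$. ∎

### A.10 Proof of Theorem 6

If $F$ depends only on $x_i$, let both players put all their soldiers on battlefield $i$ and play an equilibrium of its matrix game. By monotonicity this is a PPNE.

Now suppose $F$ depends on two coordinates $i\ne j$. Then some set $\{F>t\}$ depends on $x_i$, and some set $\{F>t'\}$ depends on $x_j$. These sets are nested, so they cannot be of the forms $\{x_i>a\}$ and $\{x_j>a'\}$. We may therefore assume that $W=\{F>t\}$ depends on at least two coordinates. Choose a finite product grid on which membership in $W$ still does.

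We find two coordinates, a low and a high value for each, and fixed values for the other coordinates, with one of two patterns.

- **AND:** of the four resulting points, only (high, high) lies in $W$. This occurs if some minimal grid point of $W$ has two coordinates above the bottom of the grid.
- **OR:** only (low, low) lies outside $W$. In the remaining case, each minimal grid point of $W$ differs from the bottom point in exactly one coordinate. At least two different coordinates arise in this way, which gives this pattern.

Let $m^1=m^2=2$, and give the other battlefields their fixed values as constant utilities. On each of the two chosen battlefields $j$, use
$$\text{low}_j+(\text{high}_j-\text{low}_j)\,r(\sigma_j^2-\sigma_j^1+\theta),$$
with $\theta=1$ for AND and $\theta=0$ for OR.

Against a given allocation, a player can *copy* it. A player can also *concentrate* both soldiers on a chosen battlefield where the opponent has at most one. Under AND, Player 2 gets $U>t$ by copying, and Player 1 gets $U\le t$ by concentrating. Under OR, Player 2 gets $U>t$ by concentrating, and Player 1 gets $U\le t$ by copying. So every profile admits a profitable deviation. ∎

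### A.11 Proof of Theorem 7

**Existence.** Map each pair $(\sigma,\alpha^2)$ to the vector $z\in\mathbb R^D$ with entries $z_{i,\alpha}=u_i(\alpha,\alpha_i^2,\sigma_i)$ for $\alpha\in\mathcal A_i^1$. The image is compact. Its convex hull $C$ is therefore compact, and it is the set of expected vectors available to Player 2.

A vector $z\in C$ guarantees exactly
$$\Phi(z)=F\big((\min\nolimits_\alpha z_{i,\alpha})_i\big).$$
The function $\Phi$ is continuous, nondecreasing and quasiconcave on $\mathbb R^D$. Let $t=\max_C\Phi$ and $W=\{\Phi>t\}$. It suffices to find a $\delta^1$ that concedes at most $t$.

If $W$ is empty, then $F\le t$ everywhere and any $\delta^1$ works. Otherwise $W$ is open, convex, upward closed and disjoint from $C$. Separation gives $y\ge0$ and $\beta\in\mathbb R$ with $y\cdot z\le\beta$ on $C$ and $y\cdot z>\beta$ on $W$. Let $\delta_i^1$ be proportional to $(y_{i,\alpha})_\alpha$, and arbitrary if that block is zero.

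Given $z\in C$, let $x_i=\sum_\alpha\delta_i^1(\alpha)z_{i,\alpha}$ be the expected battlefield payoffs. Define $\bar z_{i,\alpha}=x_i$ for all $\alpha$. Then $y\cdot\bar z=y\cdot z\le\beta$, so $\bar z\notin W$. Hence $F(x)=\Phi(\bar z)\le t$.

**Support.** Among the maximizers of $\Phi$ on $C$, take one with the largest coordinate sum. Since $\Phi$ is nondecreasing, this point is not interior to $C$, so it lies in a supporting hyperplane. By Carathéodory's theorem in that hyperplane, it is a mixture of at most $D$ image points.

**Tightness.** Let $m=1$ and give Player 2 one action per battlefield. For the $D$ utilities $u_i(\alpha,\cdot)$, take tent functions of height $1$ with pairwise disjoint supports inside $(1/2,1)$. Mixing uniformly over $D$ allocations, one for each peak, guarantees $1/D$ under the min aggregator. An allocation has at most one coordinate above $1/2$, so it makes at most one entry $z_{i,\alpha}$ positive. A mixture of fewer than $D$ allocations therefore guarantees only $0$ and is not optimal. ∎
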